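\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\TT}{\textsc{Turning Tiles}}
\newcommand{\ALIN}{\mathrm{ALIN}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}

\title{\textsc{Turning Tiles} with two tokens is optimally universal\\ among games with linear records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ruleset is universal if every game value occurs among its positions. Universality does not say how large these positions are, or how hard they are to find. Consider any family of partizan games in which a game is described by $n$ bits, every play has a record of $O(n)$ bits, and records can be checked in alternating linear time. This paper converts such a game, in polynomial time, into a position of \TT{} with two tokens, $O(n)$ tiles, and exactly the same value. Two-token \TT{} is itself such a family, so it is a most concise one, up to a constant factor. With one token, $O(n^2)$ tiles suffice. This is nearly tight for polynomial-time conversions: in general they cannot achieve $O(n)$ tiles unless $\mathrm{P}=\mathrm{PSPACE}$, nor $o(n^2/\log^2 n)$ tiles unless the Exponential Time Hypothesis fails.
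\end{abstract}

\section{Introduction}

A combinatorial game is a contest between two players, Left and Right, with neither chance nor hidden information. We consider finite games in normal play. Each position then has a game value, which determines how it behaves in every disjunctive sum.

A ruleset is \emph{universal} if every game value is the value of one of its positions. Carvalho and Santos~\cite{CS} gave the first example, \textsc{Generalized Konane}. Suetsugu added \TT~\cite{Su1} and, by reductions from it, \textsc{Go on Lattice} and \textsc{Beyond the Door}~\cite{Su2}. Clow and McKay~\cite{CM} added \textsc{Digraph Placement} and studied the size of its smallest position with a given value. All five rulesets are PSPACE-hard~\cite{He,YKSHO,CM}. Yoshiwatari, Kiya, Suetsugu, Hanaka and Ono~\cite{YKSHO}, who proved this for \TT, asked how universality is related to computational complexity.

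The proofs of the two properties have complementary weaknesses. The universality constructions contain a copy of every option, so they unfold the game tree. The hardness reductions produce small positions, but preserve only the winner. For impartial games, Burke, Ferland and Teng~\cite{BFT} overcame both weaknesses: every impartial ruleset with polynomially long plays reduces to \textsc{Generalized Geography} in polynomial time with the nimber preserved. Their reduction goes through the polynomially many candidate nimbers. Partizan games have no such short list of candidate values.

This paper gives a value-preserving reduction from partizan games to \TT, and determines how many tiles it needs. We consider \emph{linear families} of games, defined in Section~\ref{sec:pre}. In such a family a game has a description of $n$ bits, its plays have records of $O(n)$ bits, and the legality of a record can be checked in alternating linear time. Logarithmic space is enough for the last condition.

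We show that every game in a linear family can be converted in polynomial time into a two-token position of the same value with $O(n)$ tiles (Theorem~\ref{thm:main}). This one statement implies both universality and PSPACE-hardness. Since two-token \TT{} is itself a linear family, it also says that the least board area of a value is an optimal measure of its description length among these families, as in the invariance theorem for Kolmogorov complexity. For example, every \textsc{Amazons} position on $n$ squares equals a two-token position with $O(n\log n)$ tiles.

With one token our construction needs $O(n)$ tiles for dicotic games and $O(n^2)$ tiles in general. The second token only contributes an integer, so one might expect to remove it cheaply. We show that there is an obstacle. If a one-token position with $A$ tiles has value greater than $\theta$ or less than $-\theta$, then we can decide which in time $A^{O(A/\theta)}$ (Theorem~\ref{thm:gap}). Under the Exponential Time Hypothesis (ETH), it follows that the quadratic bound is optimal for polynomial-time conversions, up to a factor $\log^2 n$.

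\medskip

\TT{} is played on a rectangular board of square tiles, each blue, red or black. Blue and red tiles are said to be face up. One or more tokens stand on black tiles. Left moves by sliding a token north, south, east or west over one or more consecutive blue tiles, and she may stop on any of them. Every tile that the token enters is turned and becomes black. Right moves in the same way over red tiles. The first player who has no move loses.

\section{Preliminaries}\label{sec:pre}

We use standard combinatorial game theory~\cite{Si}. A \emph{follower} of $G$ is a position reached from $G$ by a possibly empty, not necessarily alternating, sequence of moves. We write $G\rhd H$ for $G\not\le H$, that is, Left wins $G-H$ moving first. If no sequence of moves from $G$ is longer than $t$, then $-t\le G\le t$. A game is \emph{dicotic} if in each follower both players can move or neither can. All its followers are then greater than $-1$. The next fact is well known.

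\begin{lemma}\label{lem:shift}
If $G$ is not equal to an integer and $t$ is a positive integer, then $G+t=\{G^L+t\mid G^R+t\}$.
\end{lemma}

\begin{proof}
Let $j$ be the largest integer with $G\rhd j$, so that $G\le j+1$. A winning first move of Left in $G-j$ cannot be in the integer, since that would give $G=j+1$. Hence some $G^L\ge j\ge G-1$. Then $G^L+t$ dominates $G+(t-1)$, the only omitted option.
\end{proof}

Let $\ALIN$ be the class of languages decided by multitape alternating Turing machines in time $O(n)$. It is closed under Boolean operations and under quantification over strings of linear length. It contains every language decidable in logarithmic space and, by padding, a PSPACE-complete language~\cite{CKS}.

We write a move as a letter $\LL$ or $\RR$, naming the mover, followed by a possibly empty bit string. A \emph{record} is a concatenation of moves. Let $\mathcal L\in\ALIN$ be a set of strings $x\#w$, where $x$ is a nonempty bit string and $w$ is a record with $|w|\le c|x|$, for a fixed positive integer $c$. For $X\in\{\LL,\RR\}$, let the $X$-options of the game $G_x(w)$ be the games $G_x(wXu)$ with $u\in\{0,1\}^*$ and $x\#wXu\in\mathcal L$. Let $G_x$ be the game with the empty record. We call $(G_x)$ a \emph{linear family}. A ruleset with longer records, or with a slower polynomial-time legality test, fits this definition after its descriptions are padded.

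We need two standard ways of checking a computation. The first checks a guessed transcript; compare~\cite{PPR} and the linear-size reduction of Williams to succinct quantified Boolean formulas~\cite{Wi}. The second is Savitch's bisection in the form used in~\cite{CKS}.

\begin{lemma}\label{lem:transcript}
Let $V\in\ALIN$, and let $0',1'$ be new symbols. There are a constant $d$ and a language $P$ decidable in logarithmic space with the following property. Let $v$ be nonempty, let $\ell\ge d|v|$, and let Right and Left alternately choose $u_1,\dots,u_\ell\in\{0',1'\}$. Then Left can force $vu_1\cdots u_\ell\in P$ if and only if $v\in V$.
\end{lemma}

\begin{proof}
Take a machine for $V$ with at most two choices in each step. Cut $u$ into blocks of a large constant even length. In block $i$, Right's first bit selects the choice if step $i$ is universal. Left's bits name the transition of step $i$, including the state and the scanned symbols.

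The language $P$ requires that, up to the first halting state, these transitions form an accepting computation on $v$ that obeys Right's choices. A head position at any time is found by counting head movements. A scanned symbol is checked against the last symbol written at that position, or against the initial content. This takes logarithmic space.
\end{proof}

\begin{lemma}\label{lem:bisect}
Let $P$ be a language over $\{0,\dots,15\}$ decidable in logarithmic space, and let $16m=2^h$. In time polynomial in $h$, one can construct a quantifier prefix $Qy$ on Boolean variables $y$, a CNF formula $\psi(y)$, and variables $a_0,\dots,a_{h-1}$ among $y$, such that for every $z=z_0\cdots z_{m-1}$,
\[
z\in P\iff Qy\,[\,\psi(y)\text{ and }z_i=\sigma\,],
\qquad\text{where } 16i+\sigma=\sum_j a_j2^j,\quad 0\le\sigma<16.
\]
\end{lemma}

\begin{proof}
For this input length, we may assume that the input head stays on $z$ and that there is a unique accepting configuration, which repeats forever. Configurations have $O(h)$ bits, and the machine runs for $2^{O(h)}$ steps. The existential player names the middle configuration of the run, and the universal player selects a half. After $O(h)$ rounds, two supposedly consecutive configurations $C,C'$ remain. The existential player then names $(i,\sigma)$.

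A circuit of size polynomial in $h$ checks that $C$ scans position $i$ and leads to $C'$ on the symbol $\sigma$. Innermost existential variables for its gates turn it into a CNF formula.
\end{proof}

\section{Optimal universality of {\normalfont\TT}}

\begin{theorem}\label{thm:main}
Fix a linear family $(G_x)$. Given $x$ of length $n$, the following positions of value $G_x$ on square boards can be constructed in polynomial time.
\begin{enumerate}
\item[(1)] A position with two tokens and $O(n)$ tiles.
\item[(2)] A position with one token and $O((D+1)n)$ tiles, where $D\ge0$ is any integer, given in unary, such that every follower of $G_x$ is at least $-D$.
\end{enumerate}
In particular, one token and $O(n^2)$ tiles always suffice, and one token and $O(n)$ tiles suffice if the family is dicotic.
\end{theorem}

\begin{proof}
Let $t=cn$ be the bound on the length of records. All followers of $G_x$ lie between $-t$ and $t$, so the last sentence follows from (2) with $D=t$ or $D=1$.

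We first outline the proof. We deduce (1) from (2) by adding an integer to the game. For (2), we build a plane network in which the route of a token spells out the record of a play. After every move the opponent may object, and the rest of the network then decides whether the move was legal. The network has a drawing of area $O(n)$.

Finally, we replace the drawing by tiles. As in~\cite{CS,Su1}, a player who deviates is punished by a long series of free moves for the opponent. We cannot afford a separate supply of $t$ free moves for Left in every gadget. Instead the whole background of the board is blue, and we show that the route of the token never cuts her off from one common supply.

\paragraph{The second token}
Define a game $H_x$ as follows. It is played like $G_x$ until the current position is, for the first time, equal to an integer $j$. From then on Left has exactly $j+t$ moves, each written $\LL$, and Right has none. By induction and Lemma~\ref{lem:shift}, $H_x(w)=G_x(w)+t$ for every record $w$ up to that moment. Hence $H_x=G_x+t$, and all followers of $H_x$ are nonnegative.

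The family $(H_x)$ is linear. Its records have length at most $3t$. An alternating machine decides whether $G_x(w)=j$, for $|j|\le t$, by playing $G_x(w)-j$ with each first player. It keeps the integer in unary and lets the mover append each move of $G_x$ to $w$, within the length bound $t$. The opponent may contest a move, and then a single test of membership in $\mathcal L$ decides the game. This takes time $O(n)$. Legality in $H_x$ is expressed from this predicate and $\mathcal L$ by Boolean operations and a fixed number of quantifiers over $j$ and over prefixes of the record.

Now apply (2) to $H_x$ with $D=0$. In a separate part of the board, surrounded by black tiles, put a second token at the end of a coiled path of $t$ red tiles. This part has value $-t$, so the total is $G_x$. It remains to prove (2).

\paragraph{Networks}
A \emph{network} is a plane directed graph along which a token travels. It has the following kinds of nodes, where $X$ is Left or Right.
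\begin{itemize}
\item An \emph{$X$-fork} has one entering and two leaving arcs. Player $X$ chooses the exit.
\item An \emph{$X$-merge} has two entering arcs and one leaving arc. If the token arrives for a second time, $X$ loses.
\item A \emph{crossing} has two entering and two leaving arcs, and the token goes straight through. If it arrives for a second time, Left loses.
\item An \emph{$X$-pause} has one entering arc and two leaving arcs, one for each player.
\item A \emph{leaf} has one arc. If the token arrives, Right loses. Leaves only close off unused arcs.
\end{itemize}
The \emph{start} is a Right-pause without its entering arc, and it lies on the outer face. A \emph{state} is a route of the token from the start to a pause with no repeated node. In a state, either player may begin a \emph{run} by sending the token along that player's arc. The run ends when the token reaches the next pause or somebody loses.

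A network \emph{realizes} $G_x$ if some of its states can be assigned followers of $G_x$, with $G_x$ assigned to the start, so that the following holds. Suppose that $X$ begins a run in a state assigned $H$.
\begin{enumerate}
\item[(i)] For each $X$-option $H'$ of $H$, player $X$ can force the run to end with a win for $X$, or at an $X$-pause in a state assigned $H'$.
\item[(ii)] The opponent can force the run to end with a loss for $X$, or at an $X$-pause in a state assigned some $X$-option of $H$.
\end{enumerate}

\paragraph{Gadget for storing a symbol}
A \emph{recorder} consists of 16 parallel tracks running east, one for each symbol. We repeat the following 16 times: put a Right-merge, called a \emph{mark}, on the top track, and then lead that track across the other 15 to the bottom. This restores the order of the tracks and gives each symbol one mark. The second entering arc of a mark comes from above and is called its \emph{probe}.

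Suppose that the token has passed the recorder on track $\sigma$, and later arrives on the probe of $\sigma'$. If $\sigma'=\sigma$, Right loses at the mark. Otherwise the token follows track $\sigma'$ to its crossing with track $\sigma$, where Left loses. Thus \emph{Left wins a probe exactly when the probed symbol is the stored one}.

\paragraph{The writing part}
A \emph{cell} is a recorder preceded by a \emph{switch}, an acyclic network of constant size that determines the next track. Among the 16 symbols are
\[
\LL,\ \RR,\ 0_\LL,\ 1_\LL,\ 0_\RR,\ 1_\RR,\ \square,\ 0,\ 1,\ 0',\ 1'.
\]
We join cells in a row from west to east. The two arcs of the start lead to tracks $\LL$ and $\RR$ of the recorder of cell $0$.

In cells $1,\dots,t$, the switch keeps a token on track $\square$ on that track. If the token arrives on track $X$, $0_X$ or $1_X$, then $X$ chooses track $0_X$ or $1_X$, or declares the move complete. In the last case the opponent either \emph{objects}, sending the token to track $\square$, or \emph{accepts}, sending it to an $X$-pause whose arcs lead to tracks $\LL$ and $\RR$.

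The next $n$ switches ignore the incoming track and write $x$. A token that passes them has stored a string $v$ of length $t+1+n$. It consists of a record $w$, with the mover attached to each bit, then possibly some blanks $\square$, and then $x$. Let $V$ be the set of such strings for which
\[
x\#w\in\mathcal L\iff\text{the last move of $w$ is Left's}.
\]
Then $V\in\ALIN$. Take $d$ and $P$ from Lemma~\ref{lem:transcript}, and let $m$ be the least power of two with $m\ge(d+1)(t+1+n)$. In the remaining cells up to cell $m-1$, Right and Left alternately choose $0'$ or $1'$. Cells $0,\dots,m-1$ then store a string $z=vu$, and Left can force $z\in P$ exactly when $v\in V$.

Take $h$, $Qy$ and $\psi$ from Lemma~\ref{lem:bisect}. Add one \emph{register cell} for each variable of $y$, in the order of the prefix. Its value is chosen by Left if the variable is existential, and by Right otherwise. Then merge all tracks into one arc, which leads to the reading part.

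\paragraph{The reading part}
Right first chooses between a clause test and a lookup. In a clause test, Right chooses a clause of $\psi$ and Left chooses one of its literals. The token goes to the probe of the register mark that makes this literal true.

In a lookup, Left names bits $b_{h-1},\dots,b_0$ in this order. After each bit $b_j$, Right may send the token along an \emph{objection wire} $(j,b_j)$, which leads to the probe of the register mark for $a_j=b_j$. If he never does, the token goes to the probe of symbol $\sigma$ in cell $i$, where $16i+\sigma=\sum_jb_j2^j$.

Such an objection wins for Right if $b_j\ne a_j$ and loses otherwise. Hence Left wins the reading part exactly when the bracketed condition in Lemma~\ref{lem:bisect} holds. Consequently, once the token has passed cell $t$, the player who made the last move of $w$ has a winning strategy if $x\#w\in\mathcal L$, and the opponent has one otherwise.

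For each record $w$ made of legal moves, assign $G_x(w)$ to the state that has stored $w$ and stands at the following pause. For (i), player $X$ writes the desired move and declares it complete. An objection then loses. For (ii), the opponent accepts exactly the legal moves. If $X$ keeps writing into cell $t$, the record has length $t+1$ and is illegal, so $X$ loses. Thus the network realizes $G_x$.

\paragraph{Drawing the network in linear area}
General planar graphs can need quadratic area, so we adapt the recursive linear-area layout of trees~\cite{Va}. A \emph{frame} is a drawing in a grid rectangle, with nodes at grid points and arcs along grid lines, whose wires enter on the west side and leave on the east side. We use three elementary facts.
\begin{itemize}
\item An acyclic graph with $p$ nodes and wires has a frame of size polynomial in $p$, for any prescribed order of the entering and leaving wires. Place the nodes in topological order and permute the wires between them by crossing neighbors. The result is acyclic even when crossings count as nodes, so one passage through it meets no crossing twice.
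\item Two frames placed side by side can be joined by $p$ wires, in order and without crossings, using $O(p)$ additional columns.
\item A frame of width $W$ and height $H$ with $p$ wires can be redrawn with width $H+O(p)$ and height $W+O(p)$. Rotate it by a right angle, and bend its two bundles of wires back to the west and east sides.
\end{itemize}

Cut cells $0,\dots,m-1$ into $2^h$ consecutive segments of constant size, each with one mark. A \emph{module of level $j$} contains $2^j$ consecutive segments and the part of the lookup that chooses among them. It receives the 16 tracks with one entry wire above them. It emits the 16 tracks with $2j$ objection wires above them. At level $0$, the entry wire is the probe of the single mark.

A module of level $j+1$ contains two modules of level $j$ side by side. West of them, Left chooses $b_j$, and Right chooses between the objection wire $(j,b_j)$ and the entry of submodule $b_j$. Wires that must pass a submodule run above it. Between the submodules, the second entry wire is brought below the objection wires. East of them, objection wires with equal names are merged. These three small frames lie above the 16 tracks and do not cross them.

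We rotate each submodule before inserting it. The maximum width and height at each level then satisfy
\[
W_{j+1}\le 2H_j+q(j),\qquad H_{j+1}\le W_j+q(j)
\]
for a fixed polynomial $q$. For $S_j=\max(W_j,\sqrt2H_j)$ we get $S_{j+1}\le\sqrt2\,(S_j+q(j))$, and so
\[
S_h\le 2^{h/2}\Bigl(S_0+\sum_{j\ge0}q(j)2^{-j/2}\Bigr)=O(\sqrt n).
\]

Put the start west of the module of level $h$, and put the first fork of the reading part above the start. The wire for the clause test passes above the module. East of the module, one frame above the tracks performs the clause test and merges all wires bound for the same probe. The register cells follow, and their probes descend to them in order. The final arc of the writing part returns above everything to the first fork of the reading part. These additions increase the side lengths by a polynomial in $h$, and they leave the start on the outer face. The writing and reading parts are each acyclic and meet only at the marks and through that final arc, so the added crossings change no run.

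\paragraph{Gadget for crossings}
We remove the crossings by the method of Lichtenstein and Sipser~\cite{LS}. The two entering arcs lead to Right-merges $e_1,e_2$. Both lead to a Left-merge $e$, followed by a Right-fork with successors $f_1,f_2$. Each $f_i$ is a Left-fork. One of its arcs returns to $e_i$, and the other is the proper exit for the token that entered at $e_{3-i}$. This gadget is planar, with its four outer arcs in the required cyclic order.

Suppose that the token enters at $e_1$. If Right chooses $f_1$, Left wins by returning to $e_1$. If he chooses $f_2$ and Left returns to $e_2$, she loses at $e$. So each player can force the proper exit or a win. After a proper passage, a second arrival reaches $e$ again and Left loses, as at a crossing. Hence (i) and (ii) are preserved. After refining the grid by a constant factor, we have a network without crossings that realizes $G_x$ and is drawn in a square of side $O(\sqrt n)$.

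\begin{figure}[tbp]
\centering
\begin{minipage}[b]{0.28\textwidth}
\begin{verbatim}
. . . . . R . .
. . # . . b . .
R R r B b r # .
. # x x # x # .
. # x x x x # .
. # * # # # . .
\end{verbatim}
(a) Turn
\end{minipage}
\begin{minipage}[b]{0.36\textwidth}
\begin{verbatim}
. . R . .
. . b . .
R R r R R
. . x . .
. # * # .
\end{verbatim}
(b) Right-fork or Right-merge
\end{minipage}
\begin{minipage}[b]{0.26\textwidth}
\begin{verbatim}
. . R . . .
. . b . . .
R R r b R R
. # x # . .
. # * # . .
\end{verbatim}
(c) Left-fork
\end{minipage}

\bigskip

\begin{minipage}[b]{0.39\textwidth}
\begin{verbatim}
. . # . . . . . . . # . .
R R r B B B b B B B r R R
. # x x x x r x x x x # .
. # x # # # B x x x x # .
. # x # . . b # # # x # .
. # * # . . R . . # * # .
\end{verbatim}
(d) Left-merge
\end{minipage}
\begin{minipage}[b]{0.30\textwidth}
\begin{verbatim}
. . . . . . R . .
. . # . . . b . .
R R r B B B p # .
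. # x x x x R . .
. # * # # # R . .
\end{verbatim}
(e) Left-pause
\end{minipage}
\begin{minipage}[b]{0.21\textwidth}
\begin{verbatim}
. . # . . .
R R q b R R
. . R . . .
. . R . . .
\end{verbatim}
(f) Right-pause
\end{minipage}
\caption{The gadgets. Dots and \texttt{B}, \texttt{b}, \texttt{p} are blue. The tiles \texttt{R}, \texttt{r}, \texttt{q}, \texttt{x}, \texttt{*} are red, and \texttt{\#} is black. The token enters from the west, and in a merge also from the east.}
\label{fig:gadgets}
\end{figure}

\paragraph{Gadgets on the board}
Begin with an entirely blue board. Draw the arcs as straight red \emph{lines} of width one, and put the gadgets of Figure~\ref{fig:gadgets}, rotated or reflected, at the bends and nodes. We add detours so that every arc contains a turn gadget. At a leaf the line simply ends. The start is gadget (f) with no entering line: its \texttt{q} and the two tiles west of it are black, and the token stands on \texttt{q}.

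Each \texttt{*} begins a \emph{tail}, a path of at least $D+1$ red tiles bordered by black tiles. The tail leaves the gadget downward and coils up in an otherwise black square of side $O(\sqrt{D+1})$, at distance at least three from every line. A grid point of the drawing needs only a bounded number of gadgets, including the turns that align their lines. We can therefore replace it by a block of side $O(\sqrt{D+1})$, keeping different gadgets and their tails well apart.

A face-up tile is \emph{safe} in a position if it has no neighbor of the opposite color. The \emph{sea} consists of the initially safe blue tiles outside the gadgets. By the spacing, the sea in each face of the network is connected. We add a blue margin so that the sea of the outer face contains a path $\Pi$ of $2t+1$ tiles. The board has $O((D+1)n)$ tiles.

The \emph{stops} are the tiles \texttt{b}, \texttt{r}, \texttt{p} and \texttt{q}. A move is \emph{proper} if it goes from a stop to the next stop in the direction of the arcs, passing only tiles \texttt{B} or tiles of a line (drawn as \texttt{R}). At a Right-fork, it is also proper to pass its \texttt{r} and continue to the next stop.

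Proper moves reproduce the runs of the network. The next proper move belongs to Right on \texttt{b}, to Left on \texttt{r}, and to either player on a pause tile \texttt{p} or \texttt{q}. Player $X$ makes the choice at an $X$-fork and makes the move onto an $X$-pause. A player loses the run exactly when the next proper move should be theirs and there is none.

\paragraph{Escapes}
An \emph{escape} is a move by Left to a position of value at least $t$, or by Right to a position of value at most $-D$. We claim that the following hold after any sequence of proper moves.
\begin{enumerate}
\item[(E1)] On \texttt{b} Left has an escape, and on \texttt{r} Right has an escape.
\item[(E2)] An improper move by Right from \texttt{b}, \texttt{p} or \texttt{q} gives Left an escape. An improper move by Left from \texttt{r}, \texttt{p} or \texttt{q} gives Right an escape.
\end{enumerate}
The figure shows that such an improper move ends on a tile \texttt{R} of a line if it is Right's, and on a tile \texttt{B} if it is Left's.

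From every \texttt{r} and every \texttt{B}, Right reaches a \texttt{*} over tiles \texttt{x}, stopping only on safe tiles. Note that the \texttt{x} next to a \texttt{B} is safe once that \texttt{B} has been turned. He then has $D$ more moves in the tail, and Left never has a move. So his first move is an escape. In (d) each entrance has its own tail, so this also works at a second arrival.

For Left, form a graph on the currently safe blue tiles. Join two of them if they are adjacent, or if they lie on opposite sides of one unsafe blue tile. An unsafe blue tile has a red neighbor, so at most one edge passes over it. Hence a simple path in this graph is a legal series of Left moves during which Right never has a move. Suppose that a safe neighbor of the token is connected to $\Pi$. Then stepping onto it is an escape, since Left can follow a shortest path to $\Pi$ and then the longer half of $\Pi$.

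From every \texttt{b} and every \texttt{R}, some safe neighbor is connected to the sea. On a line outside the gadgets, Left can leave on either side. Inside the gadgets the routes can be read from the figure, with two remarks. In (b), (c) and (f), she uses the tiles alongside the entering line, which is now black. From the tile just beyond \texttt{r} in (b) and (c), she steps north and slides back over \texttt{b}.

It remains to get from there to the outer face. In a turn gadget, the two horizontal neighbors of the upper \texttt{b} are safe, and they are connected to the seas on the two sides of the arc. We call this \texttt{b} a \emph{ford}. An arc is \emph{closed} if the ford of its last turn gadget has been turned. Left can cross every arc that is not closed. If the closed arcs form a simple path, they do not separate the plane, so the whole sea is connected to $\Pi$.

Otherwise the last closed arc enters a merge that the token has already passed. The closed arcs then form a cycle through this merge, together with a path to it from the start. Since the start is on the outer face, this path lies outside the cycle. Thus the face between the two entering arcs of the merge lies outside the cycle. The sea of every face outside the cycle is connected to $\Pi$.

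In this case Left needs an escape only from the last ford and from the line after it. Before the merge gadget she can leave on either side, and one side is outside the cycle. In (d) she leaves to the north, into the face between the entering arcs. In (b) that face is to the south. Give \texttt{r} the coordinates $(0,0)$, and suppose that the token now comes from the east, so that the western line is black. From $(2,0)$ Left goes straight south. From $(1,0)$ she moves to $(1,-1)$. There she has an escape through $(2,-1)$. Right's only move is to $(0,-1)$, after which she has an escape through $(-1,-1)$ and $(-2,-1)$. So she wins the sum of this position and $-t$ moving second, and her move to $(1,-1)$ was itself an escape. This proves (E1) and (E2).

\paragraph{The value of the position}
Let $T$ be the board position of a state that is assigned $H$. We show by induction on $H$ that the second player wins $T-H$. Let $X$ move first, and let $Y$ be the opponent. Every follower of $H$ lies between $-D$ and $t$, so a player who makes an escape wins the sum.

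Suppose that $X$ moves in $-H$, to $-H'$. Then $H'$ is a $Y$-option of $H$, and $Y$ begins a run and follows (i). If instead $X$ makes a proper move in $T$, then $Y$ follows (ii). Whenever $X$ makes an improper move, or moves in the other component during a run, $Y$ escapes by (E2) or (E1). If $X$ loses the run, then $X$ has only moves of these two kinds.

Otherwise the run reaches a pause, with board position $T'$. In the first case $Y$ has just moved to $T'-H'$, where the new state is assigned $H'$. In the second case $X$ has just moved, the new state is assigned an $X$-option $H'$ of $H$, and $Y$ replies by moving $-H$ to $-H'$. In both cases $Y$ wins by induction. Hence $T=H$, and the initial position has value $G_x$. Every step of the construction takes polynomial time.
\end{proof}

For a value $G$, let $\operatorname{area}(G)$ be the least number of tiles in a position of value $G$ with at most two tokens.

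\begin{corollary}\label{cor:optimal}
For every linear family there is a constant $C$ with $\operatorname{area}(G_x)\le C|x|$ for all $x$. For every fixed $k$, the positions of \TT{} with at most $k$ tokens form a linear family with $O(1)$ bits per tile. In particular, any fixed number of further tokens saves at most a constant factor in area.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:main}(1). For the second, record a move by its token, its direction, and its length in unary. Each tile is turned at most once, so records have linear length. The location of a token after any step is found by counting, so legality can be checked in logarithmic space.
\end{proof}

\begin{corollary}
A game whose tree has $n$ nodes has area $O(n)$. A position of \textsc{Amazons}, \textsc{Clobber}, \textsc{Domineering} or \textsc{Generalized Konane} on a board of $n\ge2$ squares has area $O(n\log n)$. The number of distinct values of two-token positions on an $N\times N$ board is $2^{\Theta(N^2)}$.
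\end{corollary}

\begin{proof}
Describe a tree by labeled parentheses, and a move by the index of the child in unary. In the four board games a play has at most $n$ moves of $O(\log n)$ bits each, and the content of a square is determined by the last move that affected it. For the lower bound in the last statement, use the \textsc{Blue-Red Hackenbush} stalks of length $n$, which have $2^n$ distinct values~\cite{Si}, and record the number of removed edges in unary. In each case legality can be checked in logarithmic space. The upper bound in the last statement follows by counting boards.
\end{proof}

Suetsugu's reductions~\cite[Theorems 5 and 6]{Su2} preserve the game tree, the dimensions of the board, and the number of tokens. This gives the following.

\begin{corollary}
Theorem~\ref{thm:main} also holds for \textsc{Go on Lattice} and \textsc{Beyond the Door}.
\end{corollary}

\section{Limits of {\normalfont\TT} with one token}

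\begin{theorem}\label{thm:gap}
Given a one-token position $T$ with $A$ tiles and an integer $1\le\theta<A$ such that $T>\theta$ or $T<-\theta$, one can decide which of the two holds in time $A^{O(A/\theta)}$.
\end{theorem}

\begin{proof}
Put $k=A/\theta$. We again begin with an outline. A player who is ahead by $\theta$ must keep a large area of their own color next to the token. So it is enough to follow the play while it stays on the border between large blue and red areas. The route of the token cuts this border into many pieces, but only $O(k)$ of them have enough room on both sides. The other pieces can be forgotten.

\paragraph{Shores and gates}
View the tiles as unit squares. A \emph{region} is a maximal set of face-up tiles of one color that is connected through sides. A tile is \emph{large} if its region in the initial position $T$ has at least $\theta$ tiles. There are at most $k$ such regions.

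Take the union of the large blue tiles. Wherever exactly two of them meet at a corner and are diagonally opposite, cut from each a corner triangle with legs $1/4$. The boundary of the resulting set consists of disjoint simple polygons. Call such a polygon a \emph{shore} if it runs along a side shared by a large blue tile and a large red tile. The polygons cut the plane into domains whose adjacency graph is a tree, and both domains next to a shore contain a region of large tiles (apart from cut corners). Hence there are fewer than $k$ shores.

A \emph{gate} is a corner or a side midpoint of a tile that lies on a shore. It belongs to each tile whose closed square contains it.

\paragraph{A restricted game}
We split moves into unit steps. During the play we build a connected plane graph $\Gamma$, which consists of a connected set of segments, called the \emph{trace}, and of the shores that the trace has touched. A face of $\Gamma$ is \emph{heavy} if its area is at least $\theta/2$. This includes the unbounded face. The trace cuts the shores in $\Gamma$ into \emph{pieces}. A piece is \emph{live} if the faces on both of its sides are heavy. A gate is \emph{open} if it lies in the interior of a live piece, or on a shore that is not yet in $\Gamma$.

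To \emph{process} a tile, join its center to each of its gates that is open at that moment, and add the shores through these gates to $\Gamma$. Initially the trace is the center of the token's tile, and we process this tile. When the token steps to a neighboring tile, we add the segment between the two centers to the trace and process the new tile. Faces only shrink, so a gate that is not open never becomes open. Therefore \emph{an open gate belongs to no processed tile}.

In the restricted game Left starts, the players alternate, and a player without a move loses. The rules of \TT{} apply with two restrictions.
\begin{enumerate}
\item[(R1)] The token may enter only large tiles whose centers lie in heavy faces.
\item[(R2)] A move may be prolonged beyond a tile only if the opponent would have an allowed step from that tile.
\end{enumerate}

We note the following fact.
\begin{enumerate}
\item[$(*)$] If a step from a tile $\tau$ to a tile $\rho$ is allowed and the midpoint $g$ of their common side is a gate, then $g$ was open when $\tau$ was processed.
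\end{enumerate}
Indeed, $g$ was not on the trace at that moment, because neither tile had been processed. The faces on the two sides of $g$ were those of $\tau$ and $\rho$, and both were heavy by (R1). For the initial tile, all gates were open. It follows from $(*)$ that the trace meets shores only at gates that were joined to a center during processing.

Each piece, together with a path in the trace between its ends, forms a simple closed curve. This curve meets no face and the interior of no other piece. Hence the graph with the faces as vertices and the pieces as edges is a forest. There are at most $2k+1$ heavy faces, so there are at most $2k$ live pieces.

\paragraph{The winner of the restricted game}
Suppose that $T>\theta$. We show that Left wins the restricted game by maintaining $U\rhd\theta$ for the position $U$ on her turn. Since she has no move in $-\theta$, she has an ordinary move to some $U'\ge\theta$. In $U'-\theta$ she can answer $\theta$ successive moves of Right in the integer. So in $U'$ the token is next to a blue region of at least $\theta$ tiles.

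Consequently, each tile of her move belongs to a blue region of at least $\theta$ tiles just before it is entered. The interior of such a region, without the cut corners, is connected, avoids $\Gamma$, and has area at least $7\theta/8$. Thus her steps satisfy (R1). If (R2) interrupts the move, she stops there and wins at once. Otherwise she reaches $U'$, and every reply of Right leads to a position $U''\rhd\theta$. She is never without a move, so she wins.

If $T<-\theta$, then Right wins $T^L+\theta$ moving first for every Left option $T^L$, and the same argument shows that he wins the restricted game. It therefore suffices to solve the restricted game.

\paragraph{Summaries}
Since $\Gamma$ is connected, each face has one boundary walk. Orient it with the face on the left. The integral $\oint x\,dy$ along this walk is the area of the face if the face is bounded, and it is at most $0$ for the unbounded face. So the integral tells whether the face is heavy.

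The \emph{summary} after a tile $\tau$ has been processed consists of the following data.
\begin{enumerate}
\item[(S1)] The tile $\tau$, the direction of the last step, and the steps that are allowed next, both for prolonging the current move and for beginning the next one.
\item[(S2)] The set of shores in $\Gamma$.
\item[(S3)] The set of processed tiles that contain an end of a live piece.
\item[(S4)] The boundary walk of each heavy face, in abbreviated form. We list in cyclic order its live pieces, and its angles at the center of $\tau$ and at the gates just joined to that center. Each stretch between two listed items is replaced by the number $\int x\,dy$ along it.
\end{enumerate}
A piece is specified by its shore, its ends and its direction. An angle is specified by its apex and two directions. Each integral is a multiple of $1/32$ whose absolute value is polynomial in $A$. A summary thus has $O(k)$ entries of $O(\log A)$ bits, and there are $A^{O(k)}$ summaries.

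\paragraph{Updating a summary}
We show that the summary after an allowed step from $\tau$ to $\mu$ can be computed in polynomial time from the summary before it.

The new part of the segment between the centers begins at the center of $\tau$ or, by $(*)$, at a gate just joined to that center. It runs into a heavy face, so it begins in a listed angle, and we insert it into that walk. The open gates of $\mu$ are known from (S2) and (S4). We add the segments to them one at a time, keeping all listed items until the end. A segment to a shore already in $\Gamma$ splits one walk into two, at listed places. A segment to a new shore inserts the segment, the shore and the reversed segment into one walk, and it creates a new walk along the other side of the shore.

The integral along each resulting walk is a sum of stored numbers and of integrals along listed curves. So we know which faces are heavy. Each new live piece is part of an old live piece or of a new shore, and we obtain (S2) and (S4). An end of a new live piece is an end of an old one, or a gate that was open and now belongs to no processed tile except $\mu$. This gives (S3).

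It remains to find the allowed steps from $\mu$. Let $\rho$ be a large neighbor of $\mu$ whose initial color is the opposite one. The midpoint $g$ of their common side is a gate. If $g$ was not open when $\mu$ was processed, the step to $\rho$ is not allowed, by $(*)$. If it was open, then $\rho$ is face up. Its center lies in the face of the angle at $g$ on the side of $\rho$, and we know whether this face is heavy.

Finally, let $\nu$ be the tile straight ahead, and suppose that its initial color is that of $\mu$. By (R2), we may assume that the opponent has an allowed step to some $\rho$, which must be a lateral neighbor of $\mu$. Let $g$ be as above, and let $p$ be the corner common to $\mu$, $\nu$ and $\rho$. Since $\mu$ and $\nu$ are adjacent and belong to the same initial region, nothing was cut off at $p$. So $p$ is the gate next to $g$ on its shore. As $g$ was open, $p$ was either open or an end of a live piece. In the first case $\nu$ is face up. In the second case the old (S3) tells whether it is. If $\nu$ is face up, its center lies in the face of the angle at the center of $\mu$ that points toward $\nu$, so we can test (R1). This gives (S1).

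Thus the summary determines the remaining game tree. A search that stores the winner for each summary solves the restricted game in time $A^{O(k)}$.
\end{proof}

Together, the two theorems nearly determine the cost of removing the second token efficiently.

\begin{corollary}
Every two-token position with $n$ tiles can be converted in polynomial time into a one-token position of the same value with $O(n^2)$ tiles. No polynomial-time conversion achieves $O(n)$ tiles unless $\mathrm{P}=\mathrm{PSPACE}$, and none achieves $o(n^2/\log^2n)$ tiles unless ETH fails.
\end{corollary}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:optimal} and Theorem~\ref{thm:main}(2).

For the lower bounds, let $V\in\ALIN$. For $|x|=n$, put $G_x=n+1$ if $x\in V$, and $G_x=-(n+1)$ otherwise. This is a linear family, with the records $\LL^i$ or $\RR^i$ for $1\le i\le n+1$. Theorem~\ref{thm:main}(1) gives a two-token position of value $G_x$ with $\Theta(n)$ tiles. Suppose that we convert it into a one-token position with $A$ tiles. Then $A>n$, and Theorem~\ref{thm:gap} with $\theta=n$ decides whether $x\in V$ in time $A^{O(A/n)}$.

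If $A=O(n)$, this time is polynomial, and we take $V$ to be PSPACE-complete. If $A=o(n^2/\log^2n)$, the time is $2^{o(n/\log n)}$, and we take $V$ to be 3-SAT. A formula with $s$ clauses is written with $n=O(s\log s)$ bits. The language is in $\ALIN$: guess an assignment, choose a clause universally, and look up its three variables. We would therefore solve 3-SAT in time $2^{o(s)}$, which contradicts ETH by the sparsification lemma~\cite{IPZ}.
\end{proof}

These lower bounds concern conversions that run in polynomial time. Whether every value $G$ has some one-token position with $O(\operatorname{area}(G))$ tiles remains open.

\begin{thebibliography}{99}
\bibitem{BFT} K. Burke, M. Ferland and S.-H. Teng. Nimber-preserving reduction: game secrets and homomorphic Sprague--Grundy theorem. arXiv:2109.05622.
\bibitem{CS} A. Carvalho and C. P. Santos. A nontrivial surjective map onto the short Conway group. In \emph{Games of No Chance 5}, pages 271--284. Cambridge University Press, 2019.
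\bibitem{CKS} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. \emph{J. ACM} 28 (1981), 114--133.
\bibitem{CM} A. Clow and N. A. McKay. Digraph placement games. arXiv:2407.12219.
\bibitem{He} R. A. Hearn. Amazons, Konane, and Cross Purposes are PSPACE-complete. In \emph{Games of No Chance 3}. Cambridge University Press, 2009.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63 (2001), 512--530.
\bibitem{LS} D. Lichtenstein and M. Sipser. GO is polynomial-space hard. \emph{J. ACM} 27 (1980), 393--401.
\bibitem{PPR} W. J. Paul, E. J. Prau{\ss} and R. Reischuk. On alternation. \emph{Acta Informatica} 14 (1980), 243--255.
\bibitem{Si} A. N. Siegel. \emph{Combinatorial Game Theory}. American Mathematical Society, 2013.
\bibitem{Su1} K. Suetsugu. Discovering a new universal partizan ruleset. arXiv:2201.06069.
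\bibitem{Su2} K. Suetsugu. New universal partizan rulesets and a new universal dicotic partisan ruleset. arXiv:2301.05497.
\bibitem{Va} L. G. Valiant. Universality considerations in VLSI circuits. \emph{IEEE Trans. Comput.} C-30 (1981), 135--140.
\bibitem{Wi} R. Williams. Non-linear time lower bound for (succinct) quantified Boolean formulas. ECCC Report TR08-076, 2008.
\bibitem{YKSHO} K. Yoshiwatari, H. Kiya, K. Suetsugu, T. Hanaka and H. Ono. \textsc{Turning Tiles} is PSPACE-complete. arXiv:2310.01983.
\end{thebibliography}

\end{document}
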